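\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Nearly Optimal Model Selection Algorithm for Linear Contextual Bandits Using Sequential Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a contextual bandit algorithm that receives a hierarchy of linear models for the losses and is not told which level is adequate. With $M$ arms and $T$ rounds, its expected regret is $\tilde O(\sqrt{Md_*T})$, where $d_*$ is the dimension of the smallest correct model. The contexts may be any sequence fixed in advance, and no eigenvalue, diversity or gap condition is needed. This answers a question of Foster, Krishnamurthy and Luo. The result follows from an oracle inequality for arbitrary lists of linear or kernel models, all of which may be misspecified. For a parameter $B\ge1$, the regret is $\tilde O(\sqrt{MT(B+C+L)(1+L/B)})$ simultaneously for all models, where $C$ measures the effective dimension and approximation error of a model and $L$ is its code length in the list. We also prove two lower bounds. The first shows that for $B\le L$ this trade-off is optimal up to logarithmic factors, including its dependence on $M$, even for i.i.d.\ contexts. The second shows that adaptation to the dimension is impossible, already with two arms and two models, if the contexts may react to the observed losses.
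\end{abstract}

\section{Introduction}
We study model selection in the contextual multi-armed bandit problem. In each of $T$ rounds a learner sees a context, selects one of $M$ arms and observes the loss of that arm only. To generalize across contexts, it needs a model of how the losses depend on them. A coarse model is learned quickly but may miss the best arm selection policy, while a fine model needs much more exploration.

A natural response is to arrange the models in a hierarchy and let the data decide. Mohaghegh Neyshabouri, Gokcesu, Ozkan and Kozat \cite{source} do this with hierarchical partitions of the context space. Their regret bound grows as $\sqrt{RT}$, where $R$ is the number of regions in the best partition. However, the learning rate that gives this bound depends on $R$, and they note in their experiments that $R$ is not available. The same difficulty arises for other hierarchies. A mixture of models can find the right level for \emph{prediction}, but the amount of \emph{exploration} must also match that level.

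The basic form of this problem was posed by Foster, Krishnamurthy and Luo \cite{FKL19}. The learner is given nested linear models of dimensions $d_1<d_2<\cdots$, and the mean losses lie in one of them, of unknown dimension $d_*$. Successively finer partitions are one example, and polynomial expansions of growing degree are another. If $d_*$ is known, the optimal regret is of order $\sqrt{d_*T}$ up to logarithmic factors \cite{Chu}. The question is whether this dependence on $d_*$ and $T$ can be attained when $d_*$ is unknown.

We show that it can. Our algorithm explores as if the problem had a small complexity $D$ and uses half of the rounds to audit its own loss forecasts. When an audit shows that the forecasts are too poor for complexity $D$, it doubles $D$. The argument rests on two facts. First, under the exploration rule we use, a cumulative squared forecast error $x$ adds about $x\sqrt{MT/D}$ to the regret. Second, in a model of dimension $d$, an error can be \emph{detected} when $x$ is of order $\sqrt d$, although it can be \emph{corrected} only when $x$ is of order $d$. Hence the errors that escape the audits cost only about $\sqrt{MdT}$.

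\subsection{Prior Art}
For i.i.d.\ sub-Gaussian features whose covariance is bounded below, \cite{FKL19} obtains the bounds $\tilde O((Md_*)^{1/3}T^{2/3})$ and $\tilde O(M^{1/4}T^{3/4}+\sqrt{Md_*T})$. That paper is the closest to ours. It introduced the idea of selecting a bandit model by a test that needs only about $\sqrt d$ samples, building on \cite{Dicker,KV}. Square-root regret is known under stronger diversity conditions on the features \cite{OSOM,Ghosh}, and for horizons that are large relative to the misspecification of the smaller models \cite{KPA}. Without diversity conditions, \cite{MK} gives bounds of the form $d^{\alpha}T^{1-\alpha}$ with $\alpha<1/2$. General methods for combining bandit algorithms \cite{Corral,Pacchiano} give $d_*\sqrt T$ or worse when tuned for $\sqrt T$ regret. To our knowledge, the rate $\sqrt{d_*T}$ was open even for two arms under the assumptions of \cite{FKL19}.

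Several related results are negative. The problem was posed for general classes in \cite{FKL20}, and Marinov and Zimmert \cite{MZ} showed that one cannot adapt at the square-root rate to the logarithm of the size of a finite class. Zhu and Nowak \cite{ZN} showed that one cannot adapt to the dimension of a linear bandit with a large action set. Neither result excludes a bound $\mathrm{poly}(M)\sqrt{d_*T}$. Our first lower bound extends the construction of \cite{MZ} from single functions to linear models. Differences between oblivious and adaptive adversaries are known for switching regret \cite{MZ,Zhang} and for linear bandits with many arms and a known model \cite{Jin}. Our second lower bound exhibits such a difference for model selection with two arms.

We use several existing tools. Arms are selected by inverse gap weighting \cite{AbeLong,FR}, and losses are predicted by the Vovk--Azoury--Warmuth forecaster \cite{Vovk,AW}. Weighted lists of models are standard in statistics \cite{BBM}. The detection threshold $\sqrt{dL}+L$ for a model of dimension $d$ and code length $L$ is known for Gaussian regression with a fixed design \cite{BHL}. Our audits are tests by betting \cite{Shafer}.

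\subsection{Contributions}
\begin{itemize}
\item We attain regret $\tilde O(\sqrt{Md_*T})$ without knowing $d_*$, in polynomial time, for every context sequence fixed in advance (Corollary \ref{cor:nested}).
\item We prove an oracle inequality for arbitrary weighted lists of linear and kernel models. It adapts at once to the model, the norm of its parameter and its misspecification (Theorem \ref{thm:main}).
\item We prove a matching lower bound. In particular, the factor $\sqrt M$ is necessary for lists of polynomially many models (Theorem \ref{thm:iid}).
\item We prove that no such adaptation is possible when the contexts react to the observed losses (Theorem \ref{thm:adaptive}).
\end{itemize}

\subsection{Organization of the Paper}
Section \ref{sec:problem} defines the problem. Section \ref{sec:mixture} gives a first algorithm and explains why it does not adapt. Section \ref{sec:audit} adds the audits, proves the regret bound and works out examples. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:conclusion} lists what remains open.

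\section{Problem Description}\label{sec:problem}
Let $2\le M\le T$.\footnote{We write $\|\cdot\|$ for the Hilbert norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides powers of $\ln T$.} Before the game, an adversary fixes contexts $s_1,\dots,s_T$ in a set $S$ and, for each round $t$, the distribution of a loss vector $l_t\in[0,1]^M$. The loss vectors are independent, and their means are denoted by $\mu_t$. In round $t$ the learner sees $s_t$, selects an arm $I_t$ and observes $l_{t,I_t}$. We measure the regret against the best arm of every round:
\begin{equation}
\mathcal R(T)=\E\sum_{t=1}^T\bigl(\mu_{t,I_t}-\mu_{t,a_t^*}\bigr),\qquad a_t^*\in\arg\min_a\mu_{t,a}.
\end{equation}
This is at least the regret against any mapping from contexts to arms. Contexts drawn at random before the game, such as i.i.d.\ contexts, are covered by conditioning on them.

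A \emph{model} is a feature map $\phi_m$ from $S\times\{1,\dots,M\}$ into a real Hilbert space. The learner is given a finite or countable list of models, together with code lengths $L_m\ge0$ such that $\sum_m e^{-L_m}\le1$. The models need not be nested. Let $G_m$ be the Gram matrix of the $MT$ vectors $\phi_m(s_t,a)$. The \emph{complexity} of the instance under model $m$ is
\begin{equation}\label{eq:complexity}
C_m=\ln T+\ln\det(I+G_m)+\min_\theta\Bigl\{\|\theta\|^2+\sum_{t=1}^T\max_a\bigl(\mu_{t,a}-\ip{\theta}{\phi_m(s_t,a)}\bigr)^2\Bigr\}.
\end{equation}
The learner does not know these numbers.

We say that a $d$-dimensional model \emph{realizes} the instance if its features have norm at most $2$ and $\mu_{t,a}=\ip{\theta}{\phi_m(s_t,a)}$ for all $t,a$ and some $\theta$ with $\|\theta\|^2\le d$. In this case $\ln\det(I+G_m)\le d\ln(1+4MT)$, so $C_m=O(d\ln T)$.

In Sections \ref{sec:mixture} and \ref{sec:audit} we fix an arbitrary reference model $m_*$, which is used only in the analysis. We write $C=C_{m_*}$ and $L=L_{m_*}$, and $\theta_*$ for the minimizer in \eqref{eq:complexity}.

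\section{A Contextual Bandit Algorithm Based on a Mixture of Forecasters}\label{sec:mixture}
We first record the properties of the Vovk--Azoury--Warmuth forecaster that we need. Let $\Phi_1,\dots,\Phi_n$ be bounded linear maps from a Hilbert space into $\R^k$, and let $\Phi$ be the map obtained by stacking them. For labels $y=(y_1,\dots,y_n)$ with $y_t\in\R^k$, the prediction of $y_t$ is
\begin{equation}\label{eq:A}
(Ay)_t=\Phi_tV_t^{-1}\sum_{u<t}\Phi_u^*y_u,\qquad V_t=I+\sum_{u\le t}\Phi_u^*\Phi_u .
\end{equation}
The matrix $A$ is strictly lower block triangular and does not depend on the labels.

\begin{proposition}\label{prop:ridge}
Let $\Gamma=\ln\det(I+\Phi\Phi^*)$. For all $y$ and $\theta$,
\begin{equation}\label{eq:vaw}
\|y-Ay\|^2\le\|y-\Phi\theta\|^2+\|\theta\|^2+\Gamma\max_t\|y_t\|^2 .
\end{equation}
Moreover, $\|A\|_F^2\le\Gamma$ and $\|A\|\le3$.
\end{proposition}
Inequality \eqref{eq:vaw} is the bound of \cite{Vovk,AW} for vector labels. Appendix \ref{app:ridge} proves all three claims.

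An independent fair coin declares each round a \emph{training round} or an \emph{audit round}. The loss forecasts use the training rounds only. For a model $m$ and an arm $a$, apply \eqref{eq:A} with $k=1$ to the features $\phi_m(s_u,I_u)$ and labels $l_{u,I_u}$ of the earlier training rounds, followed by the feature $\phi_m(s_t,a)$. Let $\hat\mu^m_{t,a}$ be the last prediction, clipped to $[0,1]$. The forecast $\hat\mu_{t,a}$ is the average of the $\hat\mu^m_{t,a}$ with weights proportional to
\begin{equation}\label{eq:weights}
\exp\Bigl(-L_m-\frac12\sum_{\text{training }u<t}\bigl(\hat\mu^m_{u,I_u}-l_{u,I_u}\bigr)^2\Bigr).
\end{equation}
We denote the forecast error by $b_t=\mu_t-\hat\mu_t\in[-1,1]^M$.

Let $\hat a_t$ be the first arm that minimizes $\hat\mu_{t,a}$, and let $\Delta_{t,a}=\hat\mu_{t,a}-\hat\mu_{t,\hat a_t}$. Given $\gamma>0$, we select each arm $a\ne\hat a_t$ with probability $p_{t,a}=1/(M+\gamma\Delta_{t,a})$, and $\hat a_t$ with the remaining probability. Thus
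\begin{equation}\label{eq:igw}
p_{t,a}\ge\frac1{M+\gamma\Delta_{t,a}}\quad\text{for all }a,\qquad \sum_ap_{t,a}\Delta_{t,a}\le\frac M\gamma .
\end{equation}

\begin{proposition}\label{prop:error}
Let $\gamma$ depend on the earlier rounds in any way. With probability at least $1-2/T$,
\begin{equation}\label{eq:error}
\sum_{t=1}^Tb_{t,I_t}^2\le22(C+L).
\end{equation}
\end{proposition}
Appendix \ref{app:error} contains the proof.

The regret of one round satisfies
\begin{equation}\label{eq:decomp}
\mu_{t,I_t}-\mu_{t,a_t^*}\le b_{t,I_t}+\Delta_{t,I_t}+\bigl(|b_{t,a_t^*}|-\Delta_{t,a_t^*}\bigr).
\end{equation}
By \eqref{eq:igw}, the last term is at most $M/\gamma+\gamma p_{t,a_t^*}b_{t,a_t^*}^2/4$. With the fixed choice $\gamma=\sqrt{MT/D}$, this gives the bound of \cite{FR}:
\begin{equation}\label{eq:first}
\mathcal R(T)=O\Bigl(\sqrt{MT}\Bigl(\sqrt D+\frac{C+L}{\sqrt D}\Bigr)\Bigr).
\end{equation}
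The forecasts adapt to the model, but \eqref{eq:first} is of order $\sqrt{MT(C+L)}$ only if the guess $D$ is of order $C+L$. We next determine $D$ from the data.

\section{Sequential Audits}\label{sec:audit}

\subsection{An Audited Model Selection Algorithm}
The algorithm has a parameter $B\ge1$ and runs in stages with guesses $D=B,2B,4B,\dots$. In stage $D$ it uses $\gamma=\sqrt{MT/D}$. Define the grid
\[
\mathcal G=\{2^{-i}:i=0,1,\dots,\lceil\log_2T\rceil\},
\]
which has at most $T$ elements. Each stage runs one audit for every model $m$ and every $g\in\mathcal G$. This audit examines the arms with $\Delta_{t,a}\le g$, each of which is selected with probability at least
\[
q=\frac1{M+\gamma g}.
\]

For the audit rounds $t$ of the current stage, define maps $\Phi_t$ into $\R^M$ and labels $Y_t\in\R^M$ by
\begin{align}
\bigl(\Phi_t(\theta,\beta)\bigr)_a&=\ind{\Delta_{t,a}\le g}\bigl(\ip{\theta}{\phi_m(s_t,a)}-\beta\hat\mu_{t,a}\bigr),\label{eq:features}\\
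Y_{t,a}&=\ind{\Delta_{t,a}\le g}\ind{I_t=a}\,\frac{l_{t,a}-\hat\mu_{t,a}}{p_{t,a}}.
\end{align}
The extra scalar coordinate $\beta$ makes the forecast itself a feature. If model $m$ is correct, the forecast error is therefore linear in the features of the audit, however the forecast varies over time.

Let $A$ be the matrix \eqref{eq:A} for these maps. The audit maintains
\begin{equation}\label{eq:UQ}
v_t=\frac{q\,(AY)_{t,I_t}}{p_{t,I_t}},\qquad U=\sum_tv_t\bigl(l_{t,I_t}-\hat\mu_{t,I_t}\bigr),\qquad Q=\sum_tv_t^2,
\end{equation}
where the sums run over the audit rounds of the stage so far. It raises an \emph{alarm} if
\begin{equation}\label{eq:alarm}
\lambda U-\lambda^2Q\ge D+L_m\quad\text{for some }\lambda\in\mathcal G.
\end{equation}
Four times the left side is the reduction in squared loss obtained by adding $2\lambda v_t$ to the forecasts. Small values of $\lambda$ allow the audit to use a correction that is mostly noise. Algorithm \ref{alg:ams} collects the steps.

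\begin{algorithm}[t]
\caption{Audited Model Selection (\textit{AMS})}\label{alg:ams}
\begin{algorithmic}[1]
\STATE \textbf{Parameter:} $B\ge1$
\STATE \textbf{Initialization:} $D=B$, and all audits are empty
\FOR{$t=1$ \TO $T$}
\STATE Observe $s_t$ and compute $\hat\mu_t$ with the weights \eqref{eq:weights}
\STATE Compute $p_t$ with $\gamma=\sqrt{MT/D}$, draw $I_t\sim p_t$ and toss a fair coin
\STATE Observe $l_{t,I_t}$
\IF{the coin declares a training round}
\STATE Add the round to the data of the forecasters
\ELSE
\STATE Update \eqref{eq:UQ} for every audit $(m,g)$
\STATE If some audit satisfies \eqref{eq:alarm}, double $D$ and empty all audits
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The first property of the audits is that they do not make the guess too large.

\begin{proposition}\label{prop:sound}
With probability at least $1-3/T$, every stage that is reached has $D\le\bar D$, where $\bar D=\max\{B,30(C+L)\}$.
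\end{proposition}
Appendix \ref{app:sound} contains the proof.

The second property is that a stage ends before much error has accumulated. Let
\[
X_{D,g}=\sum_{\text{audit rounds }t\text{ of stage }D}\ \ \sum_{a:\,\Delta_{t,a}\le g}b_{t,a}^2 ,
\]
which is zero if the stage is not reached. This sum includes arms that were not selected.

\begin{proposition}\label{prop:power}
For every stage $D$ and every $g\in\mathcal G$,
\begin{equation}\label{eq:power}
\E X_{D,g}=O\Bigl(MC+(M+\gamma g)\bigl[(D+L)\ln T+\sqrt{(D+L)C}\,\bigr]\Bigr).
\end{equation}
\end{proposition}
Appendix \ref{app:power} contains the proof. Proposition \ref{prop:error} alone would give $(M+\gamma g)(C+L)$. The gain in \eqref{eq:power} is that the large factor $\gamma g$ multiplies only the square root of $C$. We can now bound the regret.

\begin{theorem}\label{thm:main}
For every $B\ge1$, every list of models and every instance, Algorithm \ref{alg:ams} satisfies
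\begin{equation}\label{eq:main}
\mathcal R(T)=O\Bigl(\ln^2T\cdot\inf_m\sqrt{MT\,(B+C_m+L_m)\Bigl(1+\frac{L_m}B\Bigr)}\Bigr).
\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to prove the bound for the reference model. Put $\delta=\sqrt{M\bar D/T}$. If $\delta>1$, the bound follows from $\mathcal R(T)\le T$. Assume $\delta\le1$, and note that $\delta\ge1/T$. Call a round \emph{regular} if its stage has $D\le\bar D$. We sum the three terms of \eqref{eq:decomp} over the rounds.

By Proposition \ref{prop:error} and the Cauchy--Schwarz inequality, the first term contributes at most $\sqrt{22T(C+L)}+2$ in expectation. The other two terms add up to at most $2$ in any round. By Proposition \ref{prop:sound}, they contribute at most $6$ over the rounds that are not regular. In a regular round, \eqref{eq:igw} bounds the conditional mean of the second term by $M/\gamma\le\delta$.

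For the third term, let $g$ be the smallest element of $\mathcal G$ that is at least $\max\{\delta,\Delta_{t,a_t^*}\}$. Then $g/2\le\delta+\Delta_{t,a_t^*}$, and so
\[
|b_{t,a_t^*}|-\Delta_{t,a_t^*}\le\delta+|b_{t,a_t^*}|-\frac g2\le\delta+\frac{b_{t,a_t^*}^2}{2g}
\le\delta+\sum_{g'\in\mathcal G,\ g'\ge\delta}\frac1{2g'}\sum_{a:\,\Delta_{t,a}\le g'}b_{t,a}^2 .
\]
The stage of round $t$ and the vectors $b_t,\Delta_t$ are determined before the coin of round $t$ is tossed. Hence the inner sum, added over all rounds of stage $D$, has expectation $2\E X_{D,g'}$. We obtain
\begin{equation}\label{eq:sum}
\mathcal R(T)\le\sqrt{22T(C+L)}+8+2\delta T+\sum_{D\le\bar D}\ \sum_{g\in\mathcal G,\ g\ge\delta}\frac{\E X_{D,g}}g .
\end{equation}

In the double sum we have $g\ge\delta\ge M/\gamma$, so $(M+\gamma g)/g\le2\gamma$. Also $MC/g\le MC/\delta\le\sqrt{MTC}$. Proposition \ref{prop:power} therefore gives
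\[
\frac{\E X_{D,g}}g=O\Bigl(\sqrt{MT}\Bigl[\Bigl(\sqrt D+\frac L{\sqrt D}\Bigr)\ln T+\sqrt{C\Bigl(1+\frac LB\Bigr)}\,\Bigr]\Bigr).
\]
There are $O(\ln T)$ values of $g$, and $O(\ln T)$ values of $D$ because $\bar D\le T$. Summing geometric series gives $\sum_{D\le\bar D}(\sqrt D+L/\sqrt D)\le4(\sqrt{\bar D}+L/\sqrt B)$. Since $\delta T=\sqrt{MT\bar D}$, inequality \eqref{eq:sum} becomes
\[
\mathcal R(T)=O\Bigl(\ln^2T\,\sqrt{MT}\Bigl[\sqrt{\bar D}+\frac L{\sqrt B}+\sqrt{C\Bigl(1+\frac LB\Bigr)}\,\Bigr]\Bigr).
\]
Each term in the square brackets is $O(\sqrt{(B+C+L)(1+L/B)})$.
\end{proof}

\begin{corollary}\label{cor:nested}
Consider models of dimensions $d_1<d_2<\dots<d_N\le T$. Set $L_m=\ln N$ and $B=1+\ln N$. If one of the models, of unknown dimension $d_*$, realizes the instance, then
\begin{equation}
\mathcal R(T)=O\bigl(\sqrt{Md_*T}\,\ln^{5/2}T\bigr).
\end{equation}
\end{corollary}
Indeed, $N\le T$, and the correct model has $C_m=O(d_*\ln T)$. Models of dimension above $T$ can be left out, since the bound is trivial for them. If the inverses in \eqref{eq:A} are maintained by rank-one updates, one round takes $O(\sum_m(Md_m^2\ln T+\ln^2T))$ arithmetic operations.

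More generally, for any list of $N$ models the same choice of $L_m$ and $B$ gives
\begin{equation}\label{eq:finite}
\mathcal R(T)=\tilde O\Bigl(\min_m\sqrt{MT(C_m+\ln N)}\Bigr).
\end{equation}
The following examples apply \eqref{eq:finite} and \eqref{eq:main}.

\subsection{Example 1: Misspecified Models}
Suppose that $N$ is polynomial in $T$ and all features have norm at most $2$. Let $T\varepsilon_m^2$ be the least value of the sum over $t$ in \eqref{eq:complexity} subject to $\|\theta\|^2\le d_m$. Then
\[
\mathcal R(T)=\tilde O\Bigl(\min_m\bigl\{\sqrt{Md_mT}+\sqrt M\,\varepsilon_mT\bigr\}\Bigr).
\]
For a single given model, a bound of this form with unknown $\varepsilon_m$ is due to \cite{FGMZ}. Here it holds for the best model in the list. For instance, the list may contain the piecewise constant or piecewise polynomial functions on each level of several partition trees.

\subsection{Example 2: Unknown Kernel and Unknown Norm}
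Take polynomially many kernels. For each kernel, with feature map $\phi$ and Gram matrix $G$, list the models $\phi/\sqrt\rho$ for all powers of two $\rho\in[T^{-2},T^2]$. If $\mu_{t,a}=f(s_t,a)$ for a function $f$ in the reproducing kernel Hilbert space of one of the kernels, then
\[
\mathcal R(T)=\tilde O\Bigl(\min_\rho\sqrt{MT\bigl(1+\ln\det(I+G/\rho)+\rho\|f\|^2\bigr)}\Bigr).
\]
The algorithm knows neither the kernel, nor $\|f\|$, nor the effective dimension of the contexts.

\subsection{Example 3: Selection of Feature Groups}
Suppose that there are $P$ groups of $d$ features, with $P$ polynomial in $T$, and that an unknown union of $k$ groups realizes the instance. Give every union of $j\ge1$ groups the code length $j\ln(2P)$, and set $B=1$. Then \eqref{eq:main} is $\tilde O(k\sqrt{MdT})$ for all $k$ at once. The number $k$ appears outside the square root because it enters the code length as well as the dimension.

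\section{Lower Bounds on the Price of Model Selection}\label{sec:lower}
When $B\ge L_m$, the bound \eqref{eq:main} is $\tilde O(\sqrt{MTB}+\sqrt{MTC_m})$, and the dependence on $C_m$ and $T$ is the one needed for a known model \cite{Chu}. When $B\le L_m$, it is
\begin{equation}\label{eq:tradeoff}
\tilde O\Bigl(\sqrt{MT\,L_m(C_m+L_m)/B}\Bigr).
\end{equation}
We show that this is the cost of keeping the regret at $\sqrt{MTB}$ on the simplest model. In this section $L$ is a free parameter, and the regret is also averaged over the contexts.

\begin{theorem}\label{thm:iid}
There are universal constants $c,c'>0$ with the following property. Let $L=\ln N\ge c'\ln T$ and $T\ge MdL(d+L)$. There are a context distribution, a model $\phi_0$ of dimension $2$, and models $\phi_1,\dots,\phi_N$ of dimension $d+2$ that extend $\phi_0$, such that the following holds for i.i.d.\ contexts and every $B\ge1$. If an algorithm has regret at most $\sqrt{MTB}$ on all instances realized by $\phi_0$, then on some instance realized by one of $\phi_1,\dots,\phi_N$,
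\begin{equation}
\mathcal R(T)\ge\frac c{\ln T}\sqrt{\frac{MT\,L(d+L)}B}-64\sqrt{MTB}.
\end{equation}
\end{theorem}
Appendix \ref{app:iid} contains the proof.

With code lengths $\ln2$ for $\phi_0$ and $\ln(2N)$ for the other models, and with $B\le L$, Algorithm \ref{alg:ams} has regret $\tilde O(\sqrt{MTB})$ on $\phi_0$ and regret \eqref{eq:tradeoff} on the others. It thus attains the trade-off of Theorem \ref{thm:iid} up to logarithmic factors.

Now take $B=1$, $L$ of order $\ln T$, and $d$ larger than a sufficiently large multiple of $\ln T$. Theorem \ref{thm:iid} then shows that a guarantee $\alpha\sqrt{d_mT}$ for all models of a polynomially long list requires $\alpha=\Omega(\sqrt{M/\ln T})$. For a known model the dependence on $M$ is only logarithmic \cite{Chu}. Hence the worst-case price of selecting among polynomially many linear models is a factor $\sqrt M$, up to logarithms.

Our analysis of the audits uses the assumption that the contexts do not react to the losses observed in audit rounds. Some assumption of this kind is necessary.

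\begin{theorem}\label{thm:adaptive}
Let $M=2$ and $d\ge1$, and allow $s_t$ to depend on the earlier arms and observed losses. There are nested models of dimensions $2$ and $d+3$ with the following property. If an algorithm has regret at most $R_0>0$ on all instances realized by the smaller model, then on some instance realized by the larger one,
\begin{equation}
\mathcal R(T)\ge\frac T{5120}\min\Bigl\{1,\frac d{R_0}\Bigr\}.
\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
A context is a pair $(i,w)\in\{1,\dots,d\}\times[-1,1]$. The smaller model has features $(1,\ind{a=2})$. The larger one appends $\ind{a=2}(e_i,w)$, where $e_i$ is a standard basis vector of $\R^d$. Put $\epsilon=\min\{1,d/R_0\}/640$ and $p_0=1/2+\epsilon$. Arm $1$ always has loss $1/2$. Draw $\xi$ uniformly from $\{-1,1\}^d$, and let arm $2$ have a Bernoulli loss with mean
\[
p_0+4\epsilon(\xi_i-w).
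\]
For every $\xi$, this instance is realized by the larger model.

Let $z$ be the posterior mean of $\xi$ given the transcript so far. The adversary presents $(i,z_i)$, where $i$ is the first index with $|z_i|\le1/2$, or $i=d$ if there is none. This rule is a function of the transcript. Under it, the conditional mean loss of arm $2$ is always exactly $p_0$. The transcript, averaged over $\xi$, therefore has the same law as in the instance with the same context rule and constant mean $p_0$. That instance is realized by the smaller model, and each pull of arm $2$ costs $\epsilon$ in it. So the expected number of these pulls is at most $R_0/\epsilon$.

The posterior is a product distribution. By Bayes' rule, a pull of arm $2$ with outcome $y$ changes only $z_i$, by
\[
4\epsilon(1-z_i^2)\,\frac{y-p_0}{p_0(1-p_0)} .
\]
This increment has conditional mean zero and second moment at most $80\epsilon^2$. At every time we thus have $\E\|z\|^2\le80\epsilon R_0\le d/8$. By Markov's inequality, the presented index has $|z_i|\le1/2$ with probability at least $1/2$. In that case $\xi_i=-1$ with conditional probability at least $1/4$, and then arm $2$ has mean at most $1/2-\epsilon$.

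In each round, the expected mean loss of the best arm is therefore at most $1/2-\epsilon/8$, while the expected loss of the learner is at least $1/2$. Some $\xi$ gives regret at least $\epsilon T/8$.
\end{proof}

For example, let $d$ be of order $\sqrt T$, and require regret $\tilde O(\sqrt T)$ on the smaller model. Reacting contexts force regret $T$ on the larger model, up to logarithmic factors. For contexts fixed in advance, Corollary \ref{cor:nested} gives $\tilde O(T^{3/4})$.

\section{Concluding Remarks}\label{sec:conclusion}
When the contexts are fixed in advance, a contextual bandit learner can attain regret $\tilde O(\sqrt{Md_*T})$ without knowing the dimension $d_*$. The same holds for an unknown kernel, norm or approximation error. The remaining costs of model selection come from the number of arms and the code length of the model, and Theorems \ref{thm:main} and \ref{thm:iid} determine the trade-off between them and the regret on the simplest model.

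Some questions remain. We have not optimized the logarithmic factors, and our bounds hold in expectation. Theorem \ref{thm:iid} uses models that do not form a chain, so we have not determined the best power of $M$ for a single nested chain, or for $B$ much larger than $L_m$. Finally, Theorem \ref{thm:main} is informative only if some model approximates the mean losses. It does not replace bounds, such as those of \cite{source}, against a fixed class of policies under arbitrary losses.

\appendices
\section{Proof of Proposition \ref{prop:ridge}}\label{app:ridge}
We may work in the finite-dimensional range of $\Phi^*$. Define
\[
z_t=\sum_{u\le t}\Phi_u^*y_u,\qquad \Psi_t=\ip{z_t}{V_t^{-1}z_t},\qquad H_t=\Phi_tV_t^{-1}\Phi_t^* .
\]
Then $0\preceq H_t\preceq I$ and $\min_\theta\{\|y-\Phi\theta\|^2+\|\theta\|^2\}=\|y\|^2-\Psi_n$.

Fix $t$ and put $w=V_t^{-1}z_{t-1}$, so that $(Ay)_t=\Phi_tw$. We have
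\begin{align*}
\Psi_t&=\ip{z_{t-1}}w+2\ip{y_t}{\Phi_tw}+y_t^{\top}H_ty_t,\\
\Psi_{t-1}&\ge2\ip{z_{t-1}}w-\ip w{V_{t-1}w}=\ip{z_{t-1}}w+\|\Phi_tw\|^2 .
\end{align*}
Hence $\Psi_t-\Psi_{t-1}\le\|y_t\|^2-\|y_t-(Ay)_t\|^2+y_t^{\top}H_ty_t$. Summing over $t$ gives, for every $\theta$,
\begin{equation}\label{eq:vawH}
\|y-Ay\|^2\le\|y-\Phi\theta\|^2+\|\theta\|^2+\sum_ty_t^{\top}H_ty_t .
\end{equation}
The inequality $1-x\le-\ln x$, applied to the eigenvalues of $V_t^{-1}V_{t-1}$, gives
\[
\tr H_t=\tr(I-V_t^{-1}V_{t-1})\le\ln\det V_t-\ln\det V_{t-1}.
\]
So $\sum_t\tr H_t\le\Gamma$, and \eqref{eq:vaw} follows.

The $t$th block row of $A$ has squared Frobenius norm $\tr(\Phi_tV_t^{-1}(V_{t-1}-I)V_t^{-1}\Phi_t^*)\le\tr H_t$. Thus $\|A\|_F^2\le\Gamma$. Finally, \eqref{eq:vawH} with $\theta=0$ gives $\|y-Ay\|^2\le2\|y\|^2$, so $\|A\|\le1+\sqrt2\le3$.

\section{Proof of Proposition \ref{prop:error}}\label{app:error}
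Let $\eta_t=l_{t,I_t}-\mu_{t,I_t}$. Suppose that $w_t$ is determined by the earlier rounds, the arm $I_t$ and the coin of round $t$. By Hoeffding's lemma, $\exp(\sum_{t\le n}(w_t\eta_t-w_t^2/8))$ is a supermartingale. Ville's maximal inequality gives
\begin{equation}\label{eq:ville}
\PP\Bigl(\exists n:\ \sum_{t\le n}\bigl(w_t\eta_t-w_t^2/8\bigr)\ge x\Bigr)\le e^{-x}.
\end{equation}

Write $\sum'$ for a sum over the training rounds and $\sum''$ for a sum over the audit rounds. Let $r_t=\mu_{t,I_t}-\ip{\theta_*}{\phi_{m_*}(s_t,I_t)}$.

For $y\in[0,1]$, the function $x\mapsto e^{-(x-y)^2/2}$ is concave on $[0,1]$. In a training round, the sum of the weights \eqref{eq:weights} is therefore multiplied by at most $\exp(-(\hat\mu_{t,I_t}-l_{t,I_t})^2/2)$. This sum starts at a value of at most $1$ and always dominates the weight of $m_*$. So the squared loss of the mixture exceeds that of model $m_*$ by at most $2L$.

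Clipping does not increase the squared loss, and the Gram matrix of the training features is a principal submatrix of $G_{m_*}$. By \eqref{eq:vaw},
\[
{\sum}'(b_{t,I_t}+\eta_t)^2\le{\sum}'(r_t+\eta_t)^2+\|\theta_*\|^2+\ln\det(I+G_{m_*})+2L .
\]
Apply \eqref{eq:ville} with $w_t=r_t-b_{t,I_t}$ in training rounds and $w_t=0$ otherwise. With probability at least $1-1/T$,
\[
2{\sum}'(r_t-b_{t,I_t})\eta_t\le\frac12{\sum}'\bigl(r_t^2+b_{t,I_t}^2\bigr)+2\ln T .
\]
The last two inequalities give
\[
{\sum}'b_{t,I_t}^2\le3{\sum}'r_t^2+2\|\theta_*\|^2+2\ln\det(I+G_{m_*})+4L+4\ln T\le4(C+L).
\]

For $x\in[0,1]$ we have $(e^{x/2}+e^{-2x})/2\le1$, by convexity and the values at the endpoints. The coin of round $t$ is independent of the earlier rounds and of $I_t$. Hence $\exp(\frac12\sum''b_{t,I_t}^2-2\sum'b_{t,I_t}^2)$ has expectation at most $1$. With probability at least $1-1/T$, it follows that $\sum''b_{t,I_t}^2\le4\sum'b_{t,I_t}^2+2\ln T$. On the intersection of the two events, $\sum''b_{t,I_t}^2\le18(C+L)$, and \eqref{eq:error} holds.

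\section{Proof of Proposition \ref{prop:sound}}\label{app:sound}
Fix a stage, an audit $(m,g)$ and $\lambda\in\mathcal G$. Put $w_t=\lambda v_t$ in the audit rounds of this stage and $w_t=0$ otherwise. Since $A$ is strictly lower block triangular, $w_t$ does not use the loss of round $t$, so \eqref{eq:ville} applies. At every time in the stage,
\[
\lambda U-\lambda^2Q=\sum_t\bigl(w_tb_{t,I_t}+w_t\eta_t-w_t^2\bigr)\le\frac12\sum_{t=1}^Tb_{t,I_t}^2+\sum_t\bigl(w_t\eta_t-w_t^2/8\bigr).
\]
The last sum reaches $L_m+4\ln T$ with probability at most $e^{-L_m}T^{-4}$. There are at most $T$ possible stages and at most $T^2$ pairs $(g,\lambda)$. By a union bound, with probability at least $1-1/T$ this happens for no stage and no $(m,g,\lambda)$.

If \eqref{eq:error} also holds, an alarm in stage $D$ implies $D\le11(C+L)+4\ln T\le15(C+L)$. Every stage after the first then has a guess of at most $30(C+L)$.

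\section{Proof of Proposition \ref{prop:power}}\label{app:power}
We use only the audit $(m_*,g)$. Put $K=D+L\ge1$.

\emph{Conditioning.} Condition on a history that ends just as stage $D$ begins. Consider the virtual run that ignores all later alarms and stays in this stage until round $T$. With the same random choices, it agrees with the real run up to and including the round of the first alarm. Condition further on all remaining coins, and on the losses and sampling randomness of all remaining training rounds.

In the virtual run, the audit rounds affect neither the forecasts nor $\gamma$, and the contexts are fixed. Hence all of $\hat\mu_t$, $p_t$, $b_t$, $\Phi_t$ and $A$ are now deterministic, and the labels $Y_t$ of the audit rounds are independent. They satisfy
\begin{equation}\label{eq:moments}
\E Y_t=\bar b_t,\qquad \E\,Y_tY_t^{\top}\preceq I/q,\qquad\text{where }\bar b_{t,a}=\ind{\Delta_{t,a}\le g}b_{t,a}.
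\end{equation}
The second relation holds because $Y_t$ has at most one nonzero coordinate and $p_{t,a}\ge q$ whenever $\Delta_{t,a}\le g$. All probabilities below are under this conditioning.

\emph{Moments for a fixed prefix.} Fix an initial segment of the audit rounds of the virtual run, and restrict $Y$, $\bar b$ and $A$ to it. Call $x=q\|\bar b\|^2$ its \emph{signal}. One round adds at most $qM\le1$ to the signal, so $x\le T$.

Apart from zero rows and columns, the Gram matrix of \eqref{eq:features} is a principal submatrix of $G_{m_*}$ plus a positive semidefinite matrix of rank at most one and trace at most $MT$. Therefore
\[
\Gamma\le\ln\det(I+G_{m_*})+\ln(1+MT)\le3C .
\]
We apply \eqref{eq:vaw} to the noiseless labels $\bar b$ with the parameter $(\theta_*,1)$. The nonzero coordinates of $\bar b-\Phi(\theta_*,1)$ are of the form $\mu_{t,a}-\ip{\theta_*}{\phi_{m_*}(s_t,a)}$, and $\|\bar b_t\|^2\le M$. Thus
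\[
\|\bar b-A\bar b\|^2\le MC+1+3MC\le5MC .
\]
Suppose that $x\ge20qMC$. Then $\|\bar b-A\bar b\|\le\|\bar b\|/2$, and so $\ip{\bar b}{A\bar b}\ge\|\bar b\|^2/2$.

Since $(AY)_{t,a}=0$ when $\Delta_{t,a}>g$, we have $U=q\ip Y{AY}$. With $W=Y-\bar b$,
\[
U=q\ip{\bar b}{A\bar b}+q\ip{(A+A^{\top})\bar b}W+q\sum_{u<t}W_t^{\top}A_{tu}W_u .
\]
The blocks $W_t$ are independent and centered. So the linear term and the individual terms of the last sum are centered and pairwise uncorrelated. By \eqref{eq:moments} and Proposition \ref{prop:ridge},
\begin{equation}\label{eq:U}
\E U\ge x/2,\qquad \mathrm{Var}\,U\le q\|(A+A^{\top})\bar b\|^2+\|A\|_F^2\le36x+3C .
\end{equation}
Averaging $v_t^2$ over $I_t$ gives at most $q\|(AY)_t\|^2$. Hence
\begin{equation}\label{eq:Q}
\E Q\le q\,\E\|AY\|^2\le q\|A\bar b\|^2+\|A\|_F^2\le9x+3C .
\end{equation}

\emph{Probability of an alarm.} Suppose also that $x\ge8K$. Since $1/T\le8K/x\le1$, there is $\lambda\in\mathcal G$ with $8K/x\le\lambda\le16K/x$. If $U\ge x/4$ and $Q\le x/(8\lambda)$, then $\lambda U-\lambda^2Q\ge\lambda x/8\ge K$, which is \eqref{eq:alarm}. By \eqref{eq:U}, \eqref{eq:Q} and the inequalities of Chebyshev and Markov, \eqref{eq:alarm} fails at the end of the prefix with probability at most
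\begin{equation}\label{eq:fail}
\frac{16(36x+3C)}{x^2}+\frac{128K(9x+3C)}{x^2}\le1728K\Bigl(\frac1x+\frac C{x^2}\Bigr).
\end{equation}

\emph{Integration.} Let $x_0=\max\{20qMC,\,8K,\,\sqrt{KC}\}$ and $u\ge x_0$. The shortest prefix with signal at least $u$, if one exists, is deterministic, and its signal is at most $u+1$. If $qX_{D,g}>u+1$, the real stage continued beyond this prefix, so \eqref{eq:alarm} failed at its end. The right side of \eqref{eq:fail} decreases in $x$, and therefore
\[
\PP(qX_{D,g}>u+1)\le1728K\bigl(1/u+C/u^2\bigr).
\]
Since $qX_{D,g}\le T$, integration over $u$ gives
\[
\E[qX_{D,g}]\le1+x_0+1728\bigl(K\ln T+\sqrt{KC}\bigr).
\]
Dividing by $q$ and removing the conditioning proves \eqref{eq:power}.

\section{Proof of Theorem \ref{thm:iid}}\label{app:iid}
\emph{The instances.} A context consists of $N$ independent pairs $(a^j,x^j)$, each uniform on $\{2,\dots,M\}\times\{-1,1\}^d$. The models are
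\[
\phi_0(s,a)=(1,\ind{a\ne1}),\qquad \phi_j(s,a)=\bigl(\phi_0(s,a),\ \ind{a=a^j}x^j/\sqrt d\bigr).
\]
Let
\[
R_0=\sqrt{MTB},\qquad \kappa=2\ln(2dT),\qquad \epsilon=\frac{c_0M\sqrt{L(d+L)}}{\kappa R_0},\qquad p_0=\frac12+\epsilon,
\]
where $c_0\le1/32$ is a small universal constant. The assumption on $T$ gives $\epsilon\sqrt d\le1/32$ and $\kappa=O(\ln T)$.

Arm $1$ always has loss $1/2$. The other arms are called \emph{risky} and have Bernoulli losses. In the null instance, all risky arms have mean $p_0$. In instance $(j,\xi)$, where $\xi\in\{-1,1\}^d$, the mean of arm $a_t^j$ is changed to
\[
p_0+4\epsilon\ip\xi{x_t^j}/\sqrt d .
\]
These instances are realized by $\phi_0$ and $\phi_j$, respectively. All means lie in $[1/4,3/4]$, where the relative entropy of two Bernoulli laws is at most six times the squared difference of their means. Let $P_0$ be the law of the transcript in the null instance, and let $P_j$ be its law in instance $(j,\xi)$ with $\xi$ uniform.

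\emph{Reduction to the number of risky pulls.} Put $n_0=64R_0/\epsilon\ge M$, and let $F$ be the event that there are more than $n_0$ risky pulls. Each risky pull costs $\epsilon$ in the null instance, so $P_0(F)\le1/64$. We will show that
\begin{equation}\label{eq:goal}
\frac1N\sum_{j=1}^NP_j(F)\le\frac1{16}.
\end{equation}
To see that this suffices, note that $\ip\xi{x_t^j}/\sqrt d$ is symmetric, with variance $1$ and fourth moment at most $3$. By the Paley--Zygmund inequality, it is at most $-1/2$ with probability at least $3/32$. In such a round, arm $1$ has regret at least $\epsilon$. Outside $F$, arm $1$ is selected in all but at most $n_0$ rounds. The regret averaged over $(j,\xi)$ is thus at least
\[
\epsilon\Bigl(T\Bigl(\frac3{32}-\frac1{16}\Bigr)-n_0\Bigr)=\frac{\epsilon T}{32}-64R_0,
\]
which is the claim of the theorem.

To prove \eqref{eq:goal}, we modify the algorithm so that it selects arm $1$ forever once $F$ has occurred. This does not change the probability of $F$ in any instance, and there are now at most $2n_0$ risky pulls.

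\emph{Stopped likelihood ratios.} Call round $t$ a \emph{$j$-hit} if $I_t=a_t^j$. Let $z_{j,t}$ be the posterior mean of $\xi$ under $P_j$ after $t$ rounds. The likelihood ratio $\Lambda_{j,t}$ of the first $t$ rounds under $P_j$ and $P_0$ satisfies
\begin{equation}\label{eq:lr}
\frac{\Lambda_{j,t}}{\Lambda_{j,t-1}}=1+\ind{I_t=a_t^j}\,\frac{4\epsilon\ip{z_{j,t-1}}{x_t^j}}{\sqrt d}\cdot\frac{l_{t,I_t}-p_0}{p_0(1-p_0)}\le2 .
\end{equation}
Let $\tau_j$ be the first time at which $\Lambda_{j,t}>\sqrt N$, with $\tau_j=\infty$ if there is none. Put $\tilde\Lambda_{j,t}=\Lambda_{j,\min\{t,\tau_j\}}$. This is a $P_0$-martingale with mean $1$ that is bounded by $2\sqrt N$, so $\E_0\tilde\Lambda_{j,t}^2\le2\sqrt N$. Let $\tilde P_j$ have density $\tilde\Lambda_{j,T}$ with respect to $P_0$. It agrees with $P_j$ up to time $\tau_j$. Let $\tilde P=\frac1N\sum_j\tilde P_j$.

For a round $t$ and a risky arm $a$, define
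\begin{align*}
Z_{t,a}&=\frac1N\sum_j\ind{\tau_j\ge t}\tilde\Lambda_{j,t-1}\ind{a_t^j=a}\frac{\ip{z_{j,t-1}}{x_t^j}}{\sqrt d},\\
Z'_{t,a}&=\frac1N\sum_j\tilde\Lambda_{j,t-1}\Bigl(\ind{a_t^j=a}-\frac1{M-1}\Bigr).
\end{align*}
Given the first $t-1$ rounds, each of these is a sum of independent centered terms. Since $\|z_{j,t-1}\|^2\le d$,
\begin{equation}\label{eq:Z}
\sum_a\E_0Z_{t,a}^2\le2N^{-1/2},\qquad\sum_a\E_0(Z'_{t,a})^2\le2N^{-1/2}.
\end{equation}

By \eqref{eq:lr}, the martingale $\frac1N\sum_j\tilde\Lambda_{j,t}$ changes only in risky rounds, and then by $4\epsilon Z_{t,I_t}(l_{t,I_t}-p_0)/(p_0(1-p_0))$. The first bound in \eqref{eq:Z} shows that its final variance is at most $2TN^{-1/2}$. For $c'$ large enough, the total variation distance therefore satisfies
\begin{equation}\label{eq:tv}
\mathrm{TV}(\tilde P,P_0)\le1/64 .
\end{equation}

The second bound in \eqref{eq:Z} gives
\[
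\frac1N\sum_j\tilde P_j(I_t=a_t^j)\le\frac{\tilde P(I_t\ne1)}{M-1}+\sqrt2\,N^{-1/4}.
\]
Summing over $t$, the expected number of $j$-hits under $\tilde P_j$, averaged over $j$, is at most $2n_0/(M-1)+1\le5n_0/M$. With $n=\lceil320n_0/M\rceil$, Markov's inequality yields
\begin{equation}\label{eq:hits}
\frac1N\sum_j\tilde P_j(\text{there are at least $n$ $j$-hits})\le1/64 .
\end{equation}

\emph{The information in $n$ hits.} Fix $j$. Let $\sigma_j$ be the time of the $n$th $j$-hit, or $T$ if there is none. Let $J$ be the relative entropy of $P_j$ with respect to $P_0$ for the transcript up to time $\sigma_j$.

Suppose that $w_t\in[-1,1]^d$ is determined by $\xi$ and the first $t-1$ rounds. By Hoeffding's inequality, $\ip{w_t}{x_t^j}^2>\kappa\|w_t\|^2$ has probability at most $1/(dT)$. Also $\ip{w_t}{x_t^j}^2/d\le d$ always. In instance $(j,\xi)$ with $\xi$ uniform, we therefore have
\begin{equation}\label{eq:select}
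\E\sum_{t\le\sigma_j}\ind{I_t=a_t^j}\frac{\ip{w_t}{x_t^j}^2}d\le\frac{\kappa n}d\,\E\max_{t\le\sigma_j}\|w_t\|^2+1 .
\end{equation}

First take $w_t=\xi$. By the chain rule, the relative entropy of the stopped transcript in instance $(j,\xi)$ with respect to $P_0$, averaged over $\xi$, is at most
\[
h=96\epsilon^2(\kappa n+1)=O\bigl(\epsilon\kappa R_0/M\bigr)=O\bigl(c_0\sqrt{L(d+L)}\bigr).
\]
This average equals $J$ plus the mutual information between $\xi$ and the stopped transcript, so both are at most $h$. The coordinates of $\xi$ are independent, so their individual mutual informations with the stopped transcript add up to at most $h$. Pinsker's inequality gives $\E\|z_{j,\sigma_j}\|^2\le2h$, and Doob's inequality gives $\E\max_{t\le\sigma_j}\|z_{j,t}\|^2\le8h$.

Next apply the chain rule to $P_j$ itself, and use \eqref{eq:select} with $w_t=z_{j,t-1}$. This gives
\[
J\le96\epsilon^2\bigl(8\kappa nh/d+1\bigr)\le8h^2/d+1 .
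\]
We use $J\le h$ if $d\le L$, and the last bound if $d>L$. In both cases $J\le O(c_0L)+1$.

\emph{Conclusion.} By Ville's inequality, $P_0(\tau_j\le\sigma_j)\le N^{-1/2}$. The data processing inequality for this event gives
\[
P_j(\tau_j\le\sigma_j)\le\frac{J+\ln2}{L/2}\le\frac1{64},
\]
provided that $c_0$ is small enough and $c'$ is large enough. The event $\{\sigma_j<\tau_j\le T\}$ has the same probability under $P_j$ and $\tilde P_j$, and it implies that there are at least $n$ $j$-hits. By \eqref{eq:hits},
\[
\frac1N\sum_j\mathrm{TV}(P_j,\tilde P_j)\le\frac1N\sum_jP_j(\tau_j\le T)\le\frac2{64}.
\]
Together with \eqref{eq:tv} and $P_0(F)\le1/64$, this proves \eqref{eq:goal}.

\end{document}
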